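# Fair Leader Election against a Scattered Dishonest Majority in Asynchronous Unidirectional Rings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fair leader election for rational agents on an asynchronous unidirectional ring of $n$ processors. The processors know their order along the ring, messages have unlimited size, and a processor may abort. Colluding processors are computationally unbounded, but communicate only through the ring. Yifrach and Mansour gave a protocol resilient to coalitions of size $\Theta(\sqrt n)$, and no protocol is resilient to all coalitions of size $\lceil n/2\rceil$. We ask whether a majority can still bias the election when its members are not adjacent.

We determine exactly which families of coalitions can be tolerated with arbitrarily small positive bias. They are the families in which no two arcs, each contained in a coalition, cover the ring. In particular, one protocol tolerates every coalition without $\lceil n/2\rceil$ consecutive members, so three evenly spread honest processors suffice. The protocol sends polynomially many messages, some of exponential length.

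For $m$ randomly located honest processors and odd $n$, we find the exact optimal probability that the election is safe. It tends to $1-m/2^{m-1}$. If each processor is an adversary independently with any fixed probability below $1$, nearly linear communication makes the election safe with any fixed confidence.

## 1 Introduction

Fault tolerance is usually measured by counting faulty processors. The count is a natural measure when the faulty processors share everything they know. In a sparse network they may be unable to do so, because their messages to each other must pass through honest processors.

We consider this issue for fair leader election among rational agents, introduced by Abraham, Dolev and Halpern [1]. Every processor should be elected with probability $1/n$. A coalition may deviate in order to promote its candidate, but it prefers any leader to a failed election. Honest processors may therefore answer cheating by aborting.

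As an example, take four processors and the two coalitions $\{1,3\}$ and $\{2,4\}$. In an asynchronous complete network, every protocol is a two-party protocol between these sets, and one of them can bias it [1, 17]. On a ring this argument does not apply, since whatever processor $1$ tells processor $3$ must be carried by processor $2$. On the other hand, the attacks of Yifrach and Mansour [17] show that scattered adversaries can cooperate very effectively. Their own protocol is broken by $\sqrt n+3$ evenly spaced processors.

This leads to our question. *Can the honest processors keep a scattered coalition apart, even when it is a majority? How few of them are enough?*

**Our Contributions:** We work in the model of [17], with the order of the processors known. Adversaries have no side channels, and the positive results allow an arbitrarily small bias $\epsilon>0$.

- We characterize the tolerable families of coalitions (Theorem 2.4). If two arcs, each inside a coalition of the family, cover the ring, then some coalition elects its candidate with probability at least $1/\sqrt n$. Otherwise, a single protocol is $\epsilon$-unbiased against the whole family.
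- One protocol tolerates all coalitions without $\lceil n/2\rceil$ consecutive members (Corollary 2.5). These include coalitions of size $n-3$, and all coalitions of size below $n/2$. So with messages of exponential length, the gap between $\Theta(\sqrt n)$ and $n/2$ left in [17] closes at its upper end.
- For odd $n$ and $m\ge2$ randomly located honest processors, the best possible probability of a safe election is exactly $1-n\binom{(n-3)/2}{m-1}/\binom nm$ (Theorem 5.1). Thus random coalitions of size $n-\omega(1)$ can be tolerated with high probability.
- Suppose each processor is an adversary independently with a fixed probability $\theta<1$. For large $n$, we make the election safe with any fixed confidence using $O(n\log(n/\epsilon))$ messages of $O(\log^2(n/\epsilon))$ bits (Theorem 5.2).

**Our Techniques:** Each processor commits to a random value, and the leader is the sum of the values. Against a majority that pools its information, commitments cannot be both hiding and binding. We use the fact that an honest processor sends messages of prescribed length. It therefore limits how much the adversaries before it can tell the adversaries after it.

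To bind an arc of adversaries, the honest processor before the arc sends it a long challenge. The honest processor after the arc absorbs the response. The opening comes from the rest of the ring, which cannot learn enough about the challenge to cheat. To hide an honest value, we mask it with a pad computed from two long strings, which travel on the two sides of a pair of honest processors.

The protocol does not know who is honest, so it runs these procedures for all candidate locations. A procedure run among adversaries gives them bandwidth for attacking the other procedures. We therefore nest the procedures, and make each one much longer than everything inside it.

### 1.1 Related Work

Abraham et al. [1] gave a ring protocol based on buffering, which Afek et al. [2] reformulated, and proved the impossibility result for $\lceil n/2\rceil$ adversaries. The closest work to ours is that of Yifrach and Mansour [17]. They showed that the protocol of [1] is broken by $O(\sqrt[3]n)$ well-placed adversaries, or by $O(\sqrt{n\log n})$ random ones. Their protocol `PhaseAsyncLead` tolerates $\sqrt n/10$ adversaries, which is the best published bound we know without computational assumptions. Unlike our protocol, it uses short messages and extends to an unknown order. Our nonces strengthen its phase validation mechanism, and the idea of counting what can pass through a link also appears in [17].

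Section 3 is a quantitative form of the two-party arguments in [1, 17], with a product bound of the kind known from two-party random selection [11]. The new part of our characterization is the protocol. Our condition resembles the $Q^2$ condition of Hirt and Maurer [12], which forbids two *coalitions* from covering all the players.

Several of our tools come from cryptography with separated parties:

- The commitment is an algebraic form [7] of the two-prover commitment of Ben-Or et al. [3]. Provers with bounded communication were studied in [8].
- The pads use two-source extraction [6], in the manner of leakage-resilient storage [9] and intrusion-resilient secret sharing [10].
- We authenticate a bit by using one of two slots, as in integrity codes [5].

Adversaries with limited coordination are modeled in [4, 15], and relativistic coin tossing [14] derives the limitation from the speed of light. In our setting the separation must be enforced by honest processors whose locations are unknown, and there are no clocks.

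The limit $1-m/2^{m-1}$ is Wendel's probability that $m$ random points on a circle lie in no half circle [18]. The count in Theorem 5.1 is a discrete planar version of the extremal property proved in [16].

## 2 Model

The processors are $V=[n]$, where $n\ge2$. There is a FIFO link from each $v$ to $v+1$, and from $n$ to $1$. This order is known, as in the main presentation of `PhaseAsyncLead`. Messages are finite strings and arrive after arbitrary finite delays.

Each processor has a private random tape. It acts once at wake-up, before its first receipt, and then once per received message. In each action it sends finitely many messages and may terminate with an output in $[n]\cup\{\bot\}$. The *outcome* is $j$ if all processors terminate with output $j\in[n]$, and is `FAIL` otherwise. A *fair leader election* (FLE) protocol has each outcome $j$ with probability exactly $1/n$ when everyone follows it.

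In a *deviation* of a coalition $C\subseteq V$, the members of $C$, called *adversaries*, run arbitrary strategies. They may share randomness in advance, but afterwards they use only the links of the ring. The other processors are *honest*. An *arc* is a nonempty set of consecutive processors.

Since every processor has a single incoming link, we have the following standard fact [13, 17].

**Fact 2.1.** Fix the random tapes. The sequence of messages leaving a proper arc is a function of the sequence entering it, and extending the latter can only extend the former. The messages and outputs of a complete execution do not depend on the schedule.

**Definition 2.2.** An FLE protocol is *$\epsilon$-unbiased against $C$* if $\Pr(\mathit{outcome}=j)\le \frac1n+\epsilon$ for every deviation of $C$ and every $j$.

Suppose utilities lie in $[0,1]$ and vanish on `FAIL`. In such a protocol no member of $C$ gains more than $n\epsilon$ in expectation from a deviation. Thus our results translate to resilience, as in [17, Lemma 2.4].

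**Definition 2.3.** Let $\mathcal A$ be a family of coalitions. An *arc of $\mathcal A$* is an arc contained in some $C\in\mathcal A$. The family is *non-covering* if no two arcs of $\mathcal A$, possibly equal, have union $V$.

Our main result is the following.

**Theorem 2.4.** *If $\mathcal A$ is non-covering, then for every $\epsilon>0$ there is an FLE protocol that is $\epsilon$-unbiased against every $C\in\mathcal A$. Otherwise, there is no such protocol for any $\epsilon<\frac1{\sqrt n}-\frac1n$.*

Let $\mathcal A_{1/2}$ be the family of coalitions without $\lceil n/2\rceil$ consecutive members. Its arcs are shorter than $n/2$, so it is non-covering.

**Corollary 2.5.** *For every $\epsilon>0$, there is an FLE protocol that is $\epsilon$-unbiased against every coalition in $\mathcal A_{1/2}$.*

For even $n$, two antipodal honest processors already put the coalition in $\mathcal A_{1/2}$.

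## 3 Resilience Impossibility for Complementary Arcs

In this section we prove the negative part of Theorem 2.4. If $\mathcal A$ is covering, then the ring can be partitioned into two arcs of $\mathcal A$. A coalition containing an arc can let its other members behave honestly. So the following lemma suffices.

**Lemma 3.1.** *For every FLE protocol and every partition of $V$ into arcs $J,J'$, one of the two arcs has a deviation with $\Pr(\mathit{outcome}=1)\ge1/\sqrt n$.*

*Proof.* View each arc as one party with one tape. We build a tree whose nodes $\tau$ are lists of messages delivered between the parties. The tapes consistent with $\tau$ form a product $X_\tau\times X'_\tau$. The root is the empty list.

A party is *pending* at $\tau$ if, given the messages that $\tau$ delivers to it, it sends a message not yet listed in $\tau$. If $J$ is pending for almost every tape in $X_\tau$, then $J$ *owns* $\tau$. In that case the children of $\tau$ correspond to the values of its next message that have positive probability. Otherwise we apply the same rule to $J'$. If neither party owns $\tau$, it is a leaf. An honest execution terminates almost surely, so it reaches a leaf almost surely.

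We claim that a leaf determines the outcome. The non-pending tapes $Y\subseteq X_\tau$ and $Y'\subseteq X'_\tau$ have positive measure. On $Y\times Y'$ nothing more passes between the parties, so almost surely both terminate with the same output. By independence, this output is almost surely a constant $o(\tau)$. Now pair a tape in $X_\tau$ with a tape in $Y'$. Since $J'$ terminates and sends nothing more, $J$ almost surely outputs $o(\tau)$ on the messages in $\tau$ alone. The same holds for $J'$.

The probability of a leaf is $\pi(\tau)=\alpha(\tau)\alpha'(\tau)$, where $\alpha$ and $\alpha'$ are the products of the branching probabilities at the nodes owned by $J$ and by $J'$. Define $\beta,\beta'$ in the same way for the honest execution conditioned on outcome $1$. If $o(\tau)=1$, then $\beta(\tau)\beta'(\tau)=n\pi(\tau)$.

Let $J$ deviate as follows. Its first processor walks down the tree, using the conditioned probabilities at the nodes of $J$ and waiting for a message at the nodes of $J'$. The rest of $J$ relay its messages. At a leaf, it instructs all of $J$ to output $1$. This succeeds with probability $a\ge\sum_{o(\tau)=1}\beta(\tau)\alpha'(\tau)$. Symmetrically, $J'$ succeeds with probability $a'\ge\sum_{o(\tau)=1}\alpha(\tau)\beta'(\tau)$. By Cauchy–Schwarz,
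$$\sqrt{aa'}\ \ge\sum_{o(\tau)=1}\sqrt{\pi(\tau)\cdot n\pi(\tau)}=\frac1{\sqrt n}.\qquad\blacksquare$$

## 4 `NestedLead` – A Fair Leader Election Protocol for Non-Covering Families

Fix a non-covering family $\mathcal A$. If it contains a coalition $V\setminus\{v\}$, then $v$ belongs to no coalition, so $v$ can draw the leader and send it around the ring. From now on we assume that every coalition leaves at least two honest processors.

For use in Section 5, the protocol selects a value in a general range $[N]$. Leader election is the case $N=n$.

Let $\mathbb F$ be a field with $q=2^\kappa\ge N$ elements, and fix an injection $s\mapsto\bar s$ from $[N]$ to $\mathbb F$. For $z\in\mathbb F^\ell$ and $\gamma\in\mathbb F$, define the *fingerprint* $z[\gamma]=\sum_i z_i\gamma^{i-1}$. It is linear in $z$, and two distinct vectors have the same fingerprint for fewer than $\ell$ values of $\gamma$. All random draws are uniform and independent. We write $\tilde z$ for the value received when $z$ was supposed to arrive.

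### 4.1 The token

The protocol passes one token around the ring for $T$ *hops*, where $T$ is a multiple of $n$. Processor $1$ sends hop $1$ at wake-up, and for $t<T$ the receiver of hop $t$ responds with hop $t+1$. Processor $1$ terminates on receiving hop $T$, and every other processor terminates after sending its last hop.

A hop consists of a *header* and a *payload*, which are vectors of prescribed lengths over $\mathbb F$. A malformed message is read as all zeros. A processor that detects cheating raises a private *flag*. It continues to run unchanged, and outputs $\bot$ at the end.

The header has a slot of $2^{v-1}$ field elements for each processor $v$, and hence $2^n-1$ elements in total. The sender writes a fresh random *nonce* in its own slot and copies the other slots. A receiver that has already sent a hop raises its flag unless its slot holds its latest nonce. For $t\le n$, hop $t$ has only the slots $1,\dots,t$ and an empty payload.

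After this first lap, the payloads follow a fixed sequence of operations, executed one at a time.

- **Send$(v\to w,z)$.** The token moves with empty payloads until it is the turn of $v$. Then $v$ sends the payload $z$, the processors strictly between $v$ and $w$ copy it, and $w$ keeps it without passing it on.
- **Announce$(v,s)$.** In the same way, $\bar s$ travels a full lap from $v$. Processor $v$ records $s$, and each other processor records the value it sees. An invalid value is recorded as $1$.
- **Tell$(w\to v,b)$**, for a bit $b$. For $e=0$ and then $e=1$, processor $v$ draws a nonzero *probe* in $\mathbb F^{2^n+1}$ and Sends it to $w$. In the very next hop, $w$ Sends back the vector it received if $e=b$, and the zero vector otherwise. If exactly one probe returns intact, $v$ takes its index as the bit. Otherwise $v$ raises its flag and takes $0$.
- **Query$(v,w;z_1,\dots,z_r)$**, where $w$ holds the vectors $z_i$ and $r\le2$. Processor $v$ draws $\gamma\in\mathbb F$ and Tells it to $w$ bit by bit. Then $w$ Tells $v$ the fingerprints of its vectors at the point it received.

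### 4.2 Commitments

A *frame* is an interval $[w,u]$, with $2\le w<u\le n$, whose complement in $V$ is an arc of $\mathcal A$. It represents the guess that $w$ and $u$ are the first and last honest processors. Each processor $p$ commits to its value $s_p$ once for every frame with $w>p$. A commitment has a length $\ell$, and each of its key exchanges has its own length $d\ge\ell$. These lengths are fixed in Section 4.3.

Identify $\mathbb F^d$ with the field of order $q^d$. For $R=(R_1,R_2)\in(\mathbb F^d)^2$, let $R(x)\in\mathbb F^\ell$ be the first $\ell$ coordinates of $R_1x+R_2$. For random $R$, the values $R(x)$ are uniform and pairwise independent.

> **Key$(p,v)$**
> 1. Processor $v$ draws $x\in\mathbb F^d$. Send$(v\to p,x)$.
> 2. Query$(p,v;x)$. Processor $p$ raises its flag unless the answer is $\tilde x[\gamma]$.
> 3. Processor $p$ draws $R$. Send$(p\to v,R)$.
> 4. The *pad* of $p$ is $K_v=R(\tilde x)$. The pad of $v$ is $\tilde R(x)$.

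> **Commit$(p,[w,u])$**
> 1. For $v=w,\dots,u$, run a new instance of Key$(p,v)$.
> 2. Processor $u$ draws a *challenge* $c\in\mathbb F^\ell$. Send$(u\to p,c)$.
> 3. Processor $p$ computes the *response* $y=\bar s_p\tilde c+\sum_{v=w}^uK_v$. Send$(p\to w,y)$.

> **Open$(p,[w,u])$**
> 1. Processor $w$ Sends its pad to $w+1$. Each of $w+1,\dots,u-1$ adds its own pad and passes on the sum. Processor $u$ adds its pad and keeps the result $\rho$.
> 2. Query$(w,u;c,\rho)$. Let $s$ be the value that $w$ recorded for $p$. Using the two answers, $w$ checks that $\tilde y[\gamma]=\bar s\,c[\gamma]+\rho[\gamma]$, and raises its flag otherwise.

> **`NestedLead`**
> 1. For $p=1,\dots,n$, run *stage $p$*: processor $p$ draws $s_p\in[N]$, and Commit$(p,[w,u])$ is run for all frames with $w>p$, in a fixed order.
> 2. For $p=n,\dots,1$: Announce$(p,s_p)$, and then Open the commitments of stage $p$ in reverse order.
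> 3. Finish the lap with empty payloads. Every unflagged processor outputs the sum of its recorded values modulo $N$, as an element of $[N]$.

### 4.3 The lengths

Call each key exchange and each commitment an *item*. Number the items $1,\dots,M$ in the order in which their strings $x$ or $c$ are drawn. Thus a commitment comes after its own key exchanges. We have $M\le n^4$ and $T=O(n^5\kappa)$.

The *long data* of a key exchange are $x$ and $R$. The long data of a commitment are $c$, $y$ and the partial sums of its pads. Everything else is *short*.

We count a field element once when it is drawn and once for each hop that carries it, and we count the draw of $s_p$ as one element. Let $S$ be the total count of short data. Then $4\le S=O(2^nT)$, and $S$ does not depend on the lengths of the items. The long data of an item of length $\ell_i$ have count at most $3n\ell_i$. For $i=M,\dots,1$, define
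$$W_i=S+3n\sum_{i'>i}\ell_{i'},\qquad \ell_i=4W_i. \tag{1}$$
So $W_i$ bounds the count of everything except the long data of items $1,\dots,i$. Since $W_{i-1}=(12n+1)W_i$, every length is at most
$$L=4S(12n+1)^M=\kappa\,2^{O(n^4\log n)}.$$

If everyone is honest, then the two pads of each key exchange agree, no flag is raised, and the common output is exactly uniform. The next theorem therefore completes the proof of Theorem 2.4.

**Theorem 4.1.** *Let $\mathcal A$ be a non-covering family whose coalitions leave at least two honest processors, and let $0<\epsilon<1$. For a suitable $\kappa=O(n^4\log n+\log(N/\epsilon))$, every deviation from `NestedLead` by a coalition in $\mathcal A$ satisfies*
$$\Pr(\text{all honest processors output }j)\le\frac1N+\epsilon\qquad\text{for all }j\in[N].$$
*The protocol sends $O(n^5\kappa)$ messages, each of at most $\kappa^2\,2^{O(n^4\log n)}$ bits.*

### 4.4 Proof outline

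The nonces force the adversaries to respect the order of the hops (Lemma A.1). Given that order, Tell is authenticated, because a probe cannot get past an honest processor that does not echo it (Lemma A.2).

Let $h$ and $g$ be the first and last honest processors. We examine the sum computed by $h$. The processors before $h$ are bound to their values by their commitments for the frame $[h,g]$, before $s_h$ is drawn (Lemma A.3). The processors after $h$ announce their values while $s_h$ is still hidden, because every frame contains an honest processor (Lemmas A.4 and A.5). Hence the sum is almost uniform, unless a flag is raised. The full proof is in Appendix A.

**Remark.** The known order is needed for this guarantee. Suppose the same strategies form an FLE protocol for every cyclic order, and let $\emptyset\ne C\subsetneq V$. Cut the ring at a link between $C$ and $V\setminus C$, and rearrange the two sets into arcs, each keeping its order from the cut. Lemma 3.1 gives one of the sets an attack on the rearranged ring. On the original ring, its member next to the cut can play that attack while its other members relay. All honest processors then output $1$ with probability at least $1/\sqrt n$.

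**Remark.** We do not know whether Theorem 2.4 holds with messages of polynomial length, or with $\epsilon=0$.

## 5 Resilience to Randomly Located Adversaries

In this section the protocol is fixed first, and the coalition is then chosen at random. The adversaries know their locations when they choose a deviation. We call the election *safe* if the protocol is $\epsilon$-unbiased against the chosen coalition.

**Theorem 5.1.** *Let $n\ge3$ be odd, $2\le m\le n$, and $0<\epsilon<\frac1{\sqrt n}-\frac1n$. Let the honest processors form a uniformly random $m$-subset $H$ of $V$. The maximum, over all FLE protocols, of the probability that the election is safe equals*
$$1-n\binom{(n-3)/2}{m-1}\Big/\binom nm .$$
*For fixed $m$, this tends to $1-m/2^{m-1}$ as $n\to\infty$.*

*Proof.* Fix a protocol. Consider the proper arcs whose complements can elect $1$ with probability at least $1/\sqrt n$. If $H$ lies in such an arc, the election is unsafe. This family is closed under taking subarcs, and by Lemma 3.1 it meets every complementary pair of arcs. Let $\mathcal K$ be a minimal subfamily with these two properties.

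Suppose that $\mathcal K$ contains both $J$ and $V\setminus J$. Take a maximal $J^*\in\mathcal K$ containing $J$. Its complement is a subarc of $V\setminus J$ and so belongs to $\mathcal K$. Then $J^*$ could be removed, a contradiction. Hence $\mathcal K$ contains exactly one arc from each complementary pair, and no two of its arcs cover $V$.

The arcs of $\mathcal K$ that start at $v$ have lengths $1,\dots,c_v$ for some $c_v\ge0$, and $\sum_vc_v=n(n-1)/2$. The number of $m$-sets that contain $v$ and lie in one of these arcs is $f(c_v)$, where $f(c)=\binom{c-1}{m-1}$ and $f(0)=0$. No set is counted for two processors $v\ne v'$, since an arc from $v$ that contains $v'$ and an arc from $v'$ that contains $v$ cover $V$. As $m\ge2$, the function $f$ is convex on the nonnegative integers. So the number of unsafe sets is at least
$$\sum_vf(c_v)\ge nf\Big(\frac{n-1}2\Big)=n\binom{(n-3)/2}{m-1}.$$

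The protocol of Corollary 2.5 is safe unless $H$ lies in an arc of length $(n-1)/2$. By the same count, there are exactly $nf(\frac{n-1}2)$ such sets. $\blacksquare$

Next we consider the randomized model of [17], in which each processor is an adversary independently with probability $\theta$. Here long messages can be avoided.

**Theorem 5.2.** *Fix $\theta<1$ and $\delta>0$. For all large enough $n$ and all $0<\epsilon<1$, there is an FLE protocol that is safe with probability at least $1-\delta$ and sends $O(n\log(n/\epsilon))$ messages of $O(\log^2(n/\epsilon))$ bits. The constants depend on $\theta$ and $\delta$.*

*Proof.* Choose a constant $r\ge3$ with $r\theta^{r/2-1}\le\delta$, and let $n\ge r$. Processors $1,\dots,r$ run `NestedLead` for a ring of size $r$, with its family $\mathcal A_{1/2}$ and range $N=n$. Processors $r+1,\dots,n$ relay the hops from $r$ to $1$, and output the sum of the announcements they relay.

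For the analysis, regard $\{r,\dots,n\}$ as a single adversary on the ring of size $r$. That ring has $\lceil r/2\rceil$ consecutive adversaries with probability at most $r\theta^{r/2-1}$. Otherwise Theorem 4.1 applies, with $\kappa=O(\log(n/\epsilon))$. Each link carries $O(\kappa)$ messages of $O(\kappa^2)$ bits. $\blacksquare$

# Appendix

## A `NestedLead` is $\epsilon$-unbiased

### A.1 Preliminaries and notation

Fix $C\in\mathcal A$ and $j\in[N]$. By averaging, it is enough to consider deterministic deviations, so all probabilities are over the honest draws. Let $\mathit{Win}$ be the event that all honest processors output $j$. On this event no honest flag is raised.

Let $h<g$ be the smallest and largest honest processors. We use two properties of frames.

- **(F1)** If $h>1$, then $[h,g]$ is a frame, since its complement is an arc contained in $C$.
- **(F2)** Every frame contains an honest processor. Otherwise the frame and its complement would both be arcs of $\mathcal A$.

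A deviation is *lock-step* if every adversary sends exactly one message at each of its turns in the token order, and no other messages. That message is an arbitrary function of what the adversary has received. Messages between adversaries may have any length. Under a lock-step deviation, all $T$ hops take place in order.

### A.2 Synchronization and authentication

**Lemma A.1.** *For every deviation $D$ there is a lock-step deviation $D'$ of the same coalition such that $\Pr_D(\mathit{Win})\le\Pr_{D'}(\mathit{Win})+2T/q$.*

*Proof.* For an honest $v$, let $v^-\ne v$ be the nearest honest processor before it. Suppose there are adversaries between $v^-$ and $v$. In $D'$ they forward the hops of $v^-$ to the last of them. If processor $1$ is among them, it starts with a dummy hop.

When $v$ is due to receive its $i$-th hop, the last of these adversaries simulates their behavior under $D$ on the hops that $v^-$ has sent so far. It sends the $i$-th message that they would deliver to $v$. If there is no such message, it sends zeros, and we say that $D'$ *stalls*.

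By Fact 2.1, we may schedule $D$ so that the honest processors act as in $D'$ until the first stall. If there is no stall, their outputs agree in the two executions. So it suffices to show, for every $t$, that with probability at most $2/q$ the first stall is at hop $t$ and $\mathit{Win}$ holds under $D$. Let $v$ be the receiver of hop $t$.

*Case 1: $v^-$ sends a hop before hop $t$.* Let $\nu$ be the nonce that $v^-$ writes in the last such hop, and fix all other draws. The sequence $\sigma$ of hops that $v$ sends before hop $t$ precedes $\nu$, so it is fixed.

Under $D$, the stalled processor $v$ receives nothing more until $v^-$ sends another hop. Hence $\mathit{Win}$ requires $v^-$ to receive its next message while $v$ has sent only $\sigma$. By Fact 2.1, this message is determined by $\sigma$ and the tapes strictly between $v$ and $v^-$. It must contain $\nu$ in the slot of $v^-$, which has probability at most $1/q$.

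*Case 2: $v^-$ sends no hop before hop $t$.* Then $v=h>1$ and $v^-=g$. Under $D$, processor $h$ receives and sends nothing until $g$ has sent its first hop. For $\mathit{Win}$, both $h$ and $g$ must receive a second message, containing their own first nonce. Consider which of them receives it first.

Suppose it is $h$. The message is then determined by the first hop of $g$, which was produced before $h$ sent anything. So it is independent of the nonce of $h$, and is accepted with probability at most $1/q$.

Suppose it is $g$. Fix the tapes strictly between $h$ and $g$. Since $h$ has sent at most its first hop, the message lies in a fixed set of size at most $q^{2^h-1}$. The nonce of $g$ has $2^{g-1}\ge2^h$ field elements. Again the message is accepted with probability at most $1/q$. $\blacksquare$

From now on we fix a lock-step deviation.

**Lemma A.2.** *Consider a Query between two honest processors. Except with probability $3\kappa/q$, either one of them raises its flag, or the querying processor obtains the true fingerprints at its point $\gamma$.*

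*Proof.* Consider Tell$(w\to v,b)$ with $v,w$ honest. The bit $b$ is determined before this Tell starts. Condition on the execution so far, let $z$ be the probe with index $1-b$, and fix all other draws.

While $z$ is on its round trip, $w$ sends exactly one hop. Its payload is zero, and its header has at most $q^{2^n-1}$ values. The message returning to $v$ is a function of this hop. So $z$ returns intact with probability at most
$$\frac{q^{2^n-1}}{q^{2^n+1}-1}\le\frac1q.$$
If it does not return intact, then $v$ obtains $b$ or raises its flag. A Query tells at most $3\kappa$ bits. $\blacksquare$

### A.3 Full resilience proof

Let $\hat s_p$ be the value that $h$ records for $p$.

**Lemma A.3 (Binding).** *For each $p<h$ there is a random variable $s_p^*\in[N]$, determined by the draws before stage $h$, such that*
$$\Pr(\mathit{Win}\wedge \hat s_p\ne s_p^*)\le(L+3\kappa+1)/q.$$

*Proof.* By (F1), the protocol contains Commit$(p,[h,g])$. Let it be item $i$. Fix all draws that precede its challenge $c$. This fixes the pads of $h$ and $g$ for this commitment. Let $\Gamma$ be the set of values that $g$ can obtain as $\rho$ in the opening, over all choices of $c$ and of the later draws. In particular, $\Gamma$ does not depend on $c$.

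We claim that $|\Gamma|\le q^{W_i}$. Consider the period from the draw of $c$ until $g$ obtains $\rho$. All messages into the interval strictly between $h$ and $g$ come from $h$. So $\rho$ is determined by the hops that $h$ sends in this period, together with the draws made in that interval during the period.

The challenge travels from $g$ to $p$ and the response travels from $p$ to $h$, so $h$ sends neither. The only long data of item $i$ that $h$ sends is its pad, which is fixed. No long data of an earlier item are drawn or sent in the period, since earlier key exchanges have ended and earlier commitments are opened afterwards. By (1), the remaining data consist of at most $W_i$ field elements. This proves the claim.

Call $c$ *ambiguous* if $ac\in\Gamma-\Gamma$ for some nonzero $a\in\mathbb F$. This has probability at most
$$q\,|\Gamma|^2/q^{\ell_i}\le q^{1-2W_i}\le1/q.$$
Let $\tilde y$ be the response that $h$ receives. If $c$ is not ambiguous, then at most one $s\in[N]$ satisfies $\tilde y-\bar sc\in\Gamma$. Define $s_p^*$ to be the least such $s$, or $1$ if there is none. It is determined by the draws up to the end of this commitment, which precede stage $h$.

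Suppose $c$ is not ambiguous and $h$ records a value $s\ne s_p^*$. Since $\rho\in\Gamma$, we have $\tilde y\ne\bar sc+\rho$. Both sides are determined before $h$ draws $\gamma$, so their fingerprints agree with probability at most $L/q$. If the fingerprints differ, then a flag is raised or the exception of Lemma A.2 occurs. $\blacksquare$

For hiding, we use the standard discrepancy bound for pairwise independent functions.

**Lemma A.4.** *Let $x\in\mathbb F^d$ and $R:\mathbb F^d\to\mathbb F^\ell$ be drawn as in Key. For every rectangle $B=X\times Y$ and every $\lambda\in\mathbb F^\ell$,*
$$\Big|\Pr\big((x,R)\in B,\ R(x)=\lambda\big)-q^{-\ell}\Pr\big((x,R)\in B\big)\Big|\le q^{-(d+\ell)/2}.$$

*Proof.* The left side is at most
$$q^{-d}\,\mathbb E_R\Big|\sum_{x\in X}\big(\mathbf 1[R(x)=\lambda]-q^{-\ell}\big)\Big|.$$
By pairwise independence, the sum has mean $0$ and variance at most $q^{d-\ell}$. Apply Cauchy–Schwarz. $\blacksquare$

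Define
$$Z=\sum_{p<h}s_p^*+\sum_{p>h}\hat s_p .$$
This value is determined before Announce$(h,s_h)$ begins. Let $E$ be the event $Z+s_h\equiv j\pmod N$. Call an instance of Key$(h,v)$ *good* if $v$ is honest, and let $M'$ be the number of good instances.

**Lemma A.5 (Hiding).** $\Pr(\mathit{Win}\wedge E)\le\frac1N+M'(L+3\kappa+1)/q$.

*Proof.* We pass through a sequence of experiments, each stopped just before Announce$(h,s_h)$. They differ only in the pads that $h$ uses in good instances.

*Step 1: using the true string.* In a good instance, $\gamma$ is drawn after $\tilde x$ arrives. By Lemma A.2, the probability that $\tilde x\ne x$ and no honest flag is raised is at most $(L+3\kappa)/q$.

Let $G_0$ be the experiment in which $h$ uses $R(x)$ instead of $R(\tilde x)$ in every good instance. If the actual execution has $\tilde x=x$ in all good instances, then it coincides with $G_0$ on the same draws. Therefore
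$$\Pr(\mathit{Win}\wedge E)\le\Pr\nolimits_{G_0}(E)+M'(L+3\kappa)/q. \tag{2}$$

*Step 2: replacing one pad.* Let $G_k$ be obtained from $G_0$ by replacing the pads of $h$ in the first $k$ good instances with fresh uniform vectors. We show that
$$\big|\Pr\nolimits_{G_{k-1}}(E)-\Pr\nolimits_{G_k}(E)\big|\le1/q. \tag{3}$$

Let the $k$-th good instance be item $i$, with partner $v$ and draws $x,R$. Its length is $d=4W_i$. Its pad has length $\ell\le W_i$, because its commitment is a later item. Fix all randomness except $x$, $R$ and the fresh replacement for this pad. This fixes $s_h$, all the $s_p^*$, the other good pads of $h$, and the state of every processor just before $x$ is drawn.

For $\lambda\in\mathbb F^\ell$, consider the execution in which $h$ uses the constant $\lambda$ as this pad. Let $E_\lambda$ be the set of pairs $(x,R)$ for which $E$ then holds. Define the *record* of this execution to consist of:

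- all hops received by $h$ or $v$ from the draw of $x$ until the experiment stops, as read by their receivers, omitting the two payloads $\tilde x$ and $\tilde R$ of item $i$;
- the fingerprint of $x$ that $v$ computes in item $i$.

The only commitments opened in this period belong to stages after $h$. So all long data in the record belong to items after $i$. By (1), there are at most $q^{W_i+1}$ records. The record determines $\hat s_p$ for all $p>h$, and hence determines whether $E$ holds.

The record is the transcript of a deterministic two-party protocol. Alice holds $R$ and simulates the processors strictly between $h$ and $v$. Bob holds $x$ and simulates the processors strictly between $v$ and $h$. They can do so for the following reasons.

- Every hop of $h$ is determined by the record so far, except for the payload $R$, which only Alice needs. Indeed, the omitted string $\tilde x$ affects only the flag of $h$, and flags do not affect messages.
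- Every hop of $v$ is determined by the record so far, except for the payload $x$, which only Bob needs. Indeed, Bob supplies the fingerprint of $x$, and the pad $\tilde R(x)$ is not used before the experiment stops.

Thus Alice computes the recorded hops into $v$, and Bob computes those into $h$, each from their own input and the earlier entries. It follows that the pairs $(x,R)$ with a given record form a rectangle. So $E_\lambda$ is a disjoint union of at most $q^{W_i+1}$ rectangles.

Under our conditioning, the probabilities of $E$ in $G_{k-1}$ and in $G_k$ are
$$\sum_\lambda\Pr\big((x,R)\in E_\lambda,\ R(x)=\lambda\big)\qquad\text{and}\qquad\sum_\lambda q^{-\ell}\Pr\big((x,R)\in E_\lambda\big).$$
By Lemma A.4, they differ by at most
$$q^{\ell}\cdot q^{W_i+1}\cdot q^{-(4W_i+\ell)/2}\le q^{1-W_i/2}\le1/q.$$
Averaging over the fixed randomness gives (3).

*Step 3: the last experiment.* Before its announcement, $h$ uses $s_h$ only in its responses. By (F2), each response in $G_{M'}$ includes a fresh uniform pad that is used nowhere else in the experiment. So each response is uniform given the past, whatever the value of $s_h$. Hence $Z$ is independent of $s_h$, and $\Pr_{G_{M'}}(E)=1/N$. Together with (2) and (3), this proves the lemma. $\blacksquare$

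*Proof of Theorem 4.1.* Suppose $\mathit{Win}$ holds and $\hat s_p=s_p^*$ for all $p<h$. Then $h$ outputs $Z+s_h$ modulo $N$, so $E$ holds. The $h-1$ commitments used in Lemma A.3 and the $M'$ good key exchanges are distinct items. Therefore Lemmas A.1, A.3 and A.5 give, for every deviation,
$$\Pr(\mathit{Win})\le\frac1N+\frac{2T+M(L+3\kappa+1)}q\le\frac1N+\frac{\kappa\,2^{O(n^4\log n)}}{2^\kappa}.$$
A suitable $\kappa=O(n^4\log n+\log(N/\epsilon))$ makes the last term at most $\epsilon$ and ensures that $q\ge N$. Finally, there are $T=O(n^5\kappa)$ hops, and each has at most $S+2L$ field elements of $\kappa$ bits. $\blacksquare$
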